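# Second-order conditions at the limit points of an inexact nonmonotone proximal method with exact or randomly perturbed Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Santos and Silva for their inexact nonmonotone proximal point algorithm is of first order. When the line search weights may approach one, it gives only a subsequence of vanishing gradients. We strengthen it without changing the algorithm. Consider an infinite run on a $C^2$ function with a bounded level set, with arbitrary weights in $[0,1]$ and a sufficiently small curvature tolerance in the conjugate gradient solver. We prove that: (i) with asymptotically exact Hessians, the run is eventually monotone and the gradients are square summable; (ii) in the same setting, the Hessian at each accumulation point is positive semidefinite on the Krylov subspace of every associated limiting gradient direction; (iii) if an arbitrarily small random rank-one term is added to the exact Hessian at a suitable vanishing fraction of the iterations, then almost surely every accumulation point satisfies the second-order necessary conditions. No eigenvalue is computed, the Hessian need not be Lipschitz continuous, and stationary points may be degenerate and nonisolated. The second-order results are asymptotic.

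**Keywords:** Proximal point algorithms; truncated conjugate gradients; nonmonotone line search; global convergence; second-order conditions; saddle points.

**AMS Classification:** 49M37; 65K05; 90C30.

## 1 Introduction

The proximal point method goes back to Martinet [13] and Rockafellar [19]. Santos and Silva [21] turned it into a matrix-free algorithm, called INPPA, for smooth problems that may be nonconvex and degenerate. Each proximal subproblem is replaced by a quadratic model, which is treated by truncated conjugate gradients [4, 22]. Steps are accepted by the test of Zhang and Hager [23], whose memory is governed by weights $\xi_k\in[0,1]$.

Their main result [21, Theorem 4.3] concerns a function that is bounded below and has a uniformly continuous gradient, with bounded model matrices $B_k$ and proximal parameters. It states that $\liminf_k\|\nabla f(x_k)\|=0$, and that $\nabla f(x_k)\to0$ if $\sup_k\xi_k<1$.

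Two limitations of this theorem motivate our work. The first is the restriction on the weights, inherited from [23]. The recent convergence theorems of Qian, Tao, Pan and Qi [16] and of Kanzow and Lehmann [8] also keep the share of the newest function value away from zero, which excludes the plain average $\xi_k\equiv1$.

The second is that nothing is said about curvature at the limit. This is typical of methods built on truncated conjugate gradients; see [17] for a recent first-order analysis. The known routes to second-order points require something more:

- The methods of [7, 12] compute directions of negative curvature, and those of [3, 20] call a minimum eigenvalue oracle.
- Stable manifold arguments [10] need a smooth iteration map, whereas the map of INPPA is discontinuous and depends on the history.
- The closest work known to us is that of Dragomir, Jiang, Sun and Boumal [5]. They modify a trust-region method by starting the conjugate gradient iteration from a random vector, and show that this iteration amplifies the randomness near saddle points.

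In this work we keep INPPA as it is and use only the freedom it leaves in the choice of $B_k$. Let $f\in C^2$ have a bounded level set, let the run be infinite, and let the curvature tolerance satisfy Assumption A3 below. For arbitrary weights we obtain the following.

1. If $B_k-\nabla^2f(x_k)\to0$, then $\sum_k\|\nabla f(x_k)\|^2<\infty$, and the iterates converge if $f$ is analytic (Theorem 4.2 and Corollary 4.3).
2. Under the same hypothesis, the normalized gradient becomes orthogonal to the eigenvectors with negative eigenvalues at every accumulation point (Theorem 4.7). Thus a strict saddle can be approached only in an asymptotic version of the *hard case* of [14].
3. With small random rank-one perturbations of the exact Hessian, almost surely the Hessian is positive semidefinite at every accumulation point of the perturbed iterations (Theorem 4.8). A vanishing fraction of perturbed iterations suffices to cover all accumulation points. For analytic $f$, any infinite set of them suffices (Corollary 4.9).

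The first two statements are deterministic and cover the exact Hessians used in the experiments of [21]. All three hold from every starting point and need only continuity of the Hessian. Unlike [3, 5, 20], we give no quantitative guarantee for escaping from saddle points.

Several ideas are borrowed. Noise as a means of avoiding unstable points is classical [15], randomization against the hard case of Krylov methods appears in [2], and amplification by truncated conjugate gradients is the theme of [5]. Comparing conjugate gradient polynomials with those of a limiting problem is in the spirit of [18]. The indefinite quadratic form in Lemma 4.5 is a Chetaev function [9], here taken in the space of gradients.

Sect. 2 fixes the notation. Sect. 3 recalls the algorithm and derives its basic estimates. The main results are proved in Sect. 4, and the examples of Sect. 5 delimit them. Sect. 6 contains final remarks, and the Appendix records the conjugate gradient facts that we use.

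## 2 Preliminaries

We consider

$$\min_{x\in\mathbb R^n}f(x),\qquad f\in C^2(\mathbb R^n). \tag{1}$$

Norms are Euclidean. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and $L(x_0)=\{x:f(x)\le f(x_0)\}$. For a symmetric matrix $B_k$, the model of the change in $f$ is

$$m_k(s)=g_k^\top s+\tfrac12s^\top B_ks. \tag{2}$$

A stationary point is a *second-order point* if its Hessian is positive semidefinite, and a *strict saddle* otherwise.

For a symmetric $H$, let $H^\dagger$ be its pseudoinverse, and let $H^-$ be obtained from $H$ by replacing its positive eigenvalues by zero. The map $H\mapsto H^-$ is continuous. For $y\ne0$ put

$$\mathcal K_j(H,y)=\operatorname{span}\{y,Hy,\dots,H^{j-1}y\},\qquad \mathcal K(H,y)=\mathcal K_n(H,y),$$

with $\mathcal K_0=\{0\}$. These subspaces are unchanged if a multiple of $I$ is added to $H$.

Suppose that $y$ has nonzero projections on exactly $m$ eigenspaces of $H$. These projections form a basis of $\mathcal K(H,y)$, and so do $y,Hy,\dots,H^{m-1}y$. By Lagrange interpolation, each projection equals $q(H)y$ for a polynomial $q$ of degree exactly $m-1$, so it does not belong to $\mathcal K_{m-1}(H,y)$. It also follows that

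$$H\text{ is positive semidefinite on }\mathcal K(H,y)\iff H^-y=0. \tag{3}$$

## 3 The algorithm

We state the algorithm of [21] with zero stopping tolerance. Its unsuccessful iterations, which leave the point unchanged, are written as an inner loop, so $k$ counts successful iterations.

A step length $\alpha$ along a direction $s_k$ is acceptable if

$$f(x_k+\alpha s_k)\le C_k+\gamma_1m_k(\alpha s_k). \tag{4}$$

When the unit step fails, backtracking starts from

$$\sigma_k=\frac{-g_k^\top s_k}{s_k^\top B_ks_k+i_k\|s_k\|^2}, \tag{5}$$

where $i_k$ is the least nonnegative integer that makes the denominator positive. The reference values are updated by

$$Q_{k+1}=\xi_kQ_k+1,\qquad C_{k+1}=\frac{\xi_kQ_kC_k+f_{k+1}}{Q_{k+1}}. \tag{6}$$

**Algorithm INPPA** [21]

*Initialization.* Choose $\gamma_0,\gamma_1,\beta,\theta\in(0,1)$, $\gamma_2>1$, $0<t_{\min}<t_{\max}<\infty$, $t_0\in[t_{\min},t_{\max}]$ and $x_0$. Set $Q_0=1$, $C_0=f_0$ and $k=0$.

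While $g_k\ne0$:

1. Set $t=t_k$. Compute $s$ by the Algorithm CG-Steihaug with gradient $g_k$, matrix $B_k+I/t$ and radius $t\|g_k\|$. As long as $g_k^\top s>-\theta\|g_k\|\|s\|$, replace $t$ by $\gamma_0\|s\|/\|g_k\|$ and recompute $s$. Denote the final values by $s_k$ and $\bar t_k$.
2. Set $\alpha_k=1$ if this value satisfies (4). Otherwise let $\alpha_k$ be the first of $\sigma_k,\beta\sigma_k,\beta^2\sigma_k,\dots$ that does.
3. Set $x_{k+1}=x_k+\alpha_ks_k$ and $t_{k+1}=\min\{t_{\max},\max\{t_{\min},\gamma_2\|\alpha_ks_k\|/\|g_k\|\}\}$. Choose $\xi_k\in[0,1]$, apply (6) and increase $k$.

As in [21], the forcing terms of the successive conjugate gradient calls tend to zero. We write $\eta_k$ for the one that produced $s_k$, so $\eta_k\to0$. We also put

$$e_k=-g_k/\|g_k\|,\qquad z_k=s_k/\|g_k\|.$$

Each result will say which of the following assumptions it needs.

**Assumption A1.** The function $f$ is bounded below, and $\nabla^2f$ is uniformly continuous on $\{x:\operatorname{dist}(x,L(x_0))\le r\}$ for some $r>0$.

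**Assumption A2.** There is $M\ge1$ with $\|B_k\|\le M$ for all $k$.

**Assumption A3.** Step 1 uses the Algorithm CG-Steihaug of the Appendix, with a curvature tolerance $\epsilon$ such that $0\le2\epsilon t_{\max}\le1$.

**Assumption A4.** $\liminf_k\lambda_{\min}(B_k-H_k)\ge0$.

**Remark 3.1.** Assumption A2 is that of [21]. Assumption A1 concerns the Hessian, whereas its counterpart in [21] concerns the gradient; both hold if $L(x_0)$ is bounded. The bound on $\epsilon$ and Assumption A4 are not made in [21]. The former includes Steihaug's choice $\epsilon=0$. The latter holds if $B_k-H_k\to0$, and survives the addition of positive semidefinite terms to $B_k$.

### 3.1 The iteration is well defined

By homogeneity, a call in Step 1 returns $s=\|g_k\|z$, where $z$ is the output of the normalized algorithm in the Appendix. If that algorithm returns at the inner index $i$, then

$$z=u_i+\tau_id_i=\sum_{j=0}^i\tau_jd_j,\qquad \tau_j>0.$$

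**Lemma 3.2.** *Let Assumption A3 hold, and let $\|e\|=1$, $\|B\|\le M$ and $0<t\le t_{\max}$. The output $z$ for the data $e$, $A=B+I/t$, $t$ and $\eta$ satisfies*

$$\|z\|\le t,\qquad e^\top z\ge\tau_0\ge\frac1{M+1/t},\qquad z^\top Bz\le e^\top z. \tag{7}$$

*Moreover,*

$$\|e-Az\|\le\eta\qquad\text{or}\qquad z^\top Bz\le0. \tag{8}$$

*Proof.* The bound $\|z\|\le t$ holds by construction. Theorem 7.1(b) gives $e^\top z=\sum_j\tau_j\|r_j\|^2\ge\tau_0$, and $\tau_0$ equals either $t$ or $1/(e^\top Ae)$. This proves the second part of (7). By Theorem 7.1(a),

$$z^\top Az=e^\top u_i+\tau_i^2d_i^\top Ad_i.$$

On a return from Step 3 or Step 4 we have $\tau_id_i^\top Ad_i\le\|r_i\|^2=e^\top d_i$, and hence $z^\top Az\le e^\top z$. For Step 4 this gives the last part of (7), and the first alternative of (8) holds. For Step 3 it gives $z^\top Az\le t$.

On a return from Step 2, the inequality $u_i^\top d_i\ge0$ gives $\tau_i^2\|d_i\|^2\le t^2-\|u_i\|^2$. Thus

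$$z^\top Az\le\|u_i\|+\epsilon(t^2-\|u_i\|^2)\le\|u_i\|+2\epsilon t\,(t-\|u_i\|)\le t.$$

In Steps 2 and 3 we have $\|z\|=t$. Therefore $z^\top Bz=z^\top Az-t\le0<e^\top z$ in both cases. □

Define

$$t_{\rm low}=\min\Big\{t_{\min},\frac{\gamma_0(1-\theta)}M\Big\},\qquad \kappa=\frac1{M+1/t_{\rm low}}.$$

**Lemma 3.3.** *Under Assumptions A2 and A3, Step 1 terminates, and*

$$\bar t_k\in[t_{\rm low},t_{\max}],\qquad\|z_k\|\le t_{\max},\qquad e_k^\top z_k\ge\kappa,\qquad\sigma_k\ge\frac{\kappa}{Mt_{\max}^2}. \tag{9}$$

*Furthermore,*

$$m_k(\alpha s_k)\le\frac\alpha2g_k^\top s_k\le-\frac{\alpha\kappa}2\|g_k\|^2\qquad\text{for }0<\alpha\le\max\{1,\sigma_k\}. \tag{10}$$

*Proof.* By (7), every trial satisfies $e_k^\top z/\|z\|\ge1/(1+Mt)$. It can therefore be rejected only if $1/t<\theta M/(1-\theta)$. Each rejection multiplies $t$ by at most $\gamma_0$, so the loop is finite. The parameter that follows a rejection is

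$$\gamma_0\|z\|\ge\frac{\gamma_0}{M+1/t}\ge\frac{\gamma_0(1-\theta)}M.$$

Together with (7), this proves the first three parts of (9). The denominator of (5) is at most $M\|s_k\|^2$ if $i_k=0$, and at most $\|s_k\|^2$ otherwise. The bound on $\sigma_k$ follows.

Finally, $\alpha s_k^\top B_ks_k\le-g_k^\top s_k$ holds for $\alpha\le1$ by (7), and for $\alpha\le\sigma_k$ by (5). This gives (10). □

The next proposition is the analogue of [21, Proposition 3.9].

**Proposition 3.4.** *Under Assumptions A2 and A3, Step 2 terminates, the iterates stay in $L(x_0)$, and*

$$f_{k+1}\le C_{k+1}\le C_k,\qquad C_k-C_{k+1}\ge\frac{C_k-f_{k+1}}{k+2}. \tag{11}$$

*Proof.* Assume inductively that $f_k\le C_k$. The function $\alpha\mapsto f(x_k+\alpha s_k)-f_k-\gamma_1m_k(\alpha s_k)$ vanishes at zero, with derivative $(1-\gamma_1)g_k^\top s_k<0$. Hence Step 2 terminates, and $f_{k+1}<C_k$ by (10). Now (11) follows from

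$$C_{k+1}=C_k-\frac{C_k-f_{k+1}}{Q_{k+1}},\qquad 1\le Q_{k+1}\le k+2.$$

In particular, $f_{k+1}\le C_0=f_0$. □

## 4 Global convergence

As in [21], we study infinite runs, that is, $g_k\neq0$ for all $k$. The weights $\xi_k\in[0,1]$ are arbitrary throughout.

### 4.1 First-order conditions for arbitrary weights

We first show that short steps pass the monotone version of the acceptance test.

**Lemma 4.1.** *Let Assumptions A2–A4 hold. Let $X\subset\mathbb R^n$ be such that $\nabla^2f$ is uniformly continuous on $\{x:\operatorname{dist}(x,X)\le r\}$ for some $r>0$. There are $\delta>0$ and $k_0$ such that*

$$f(x_k+\alpha s_k)\le f_k+\gamma_1m_k(\alpha s_k) \tag{12}$$

*whenever $k\ge k_0$, $x_k\in X$, $0<\alpha\le1$ and $\alpha\|g_k\|\le\delta$.*

*Proof.* Put $\omega=(1-\gamma_1)\kappa/t_{\max}^2$. By uniform continuity and Assumption A4, we can choose $\delta$ and $k_0$ so that $\nabla^2f(x)\preceq B_k+\omega I$ for $k\ge k_0$, $x_k\in X$ and $\|x-x_k\|\le t_{\max}\delta$. Taylor's formula, (9) and (10) then give

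$$f(x_k+\alpha s_k)-f_k-m_k(\alpha s_k)\le\frac\omega2\alpha^2\|s_k\|^2\le(1-\gamma_1)\frac{\alpha\kappa}2\|g_k\|^2\le-(1-\gamma_1)m_k(\alpha s_k).\qquad□$$

**Theorem 4.2.** *Let Assumptions A1–A4 hold and let the run be infinite. Then, for all sufficiently large $k$,*

$$x_{k+1}=x_k+s_k\qquad\text{and}\qquad f_{k+1}\le f_k-\frac{\gamma_1\kappa}2\|g_k\|^2. \tag{13}$$

*Consequently $\sum_k\|g_k\|^2<\infty$, $g_k\to0$ and $\min_{j\le k}\|g_j\|=o(k^{-1/2})$.*

*Proof.* Apply Lemma 4.1 with $X=L(x_0)$, and let $k\ge k_0$. If $\|g_k\|\le\delta$, then (13) follows from (12), (10) and $f_k\le C_k$.

Suppose instead that $\|g_k\|>\delta$. Either $\alpha_k\in\{1,\sigma_k\}$, or $\alpha_k/\beta$ violates (4). In the latter case Lemma 4.1 forces $\alpha_k/\beta>\delta/\|g_k\|$. In all cases

$$\alpha_k\|g_k\|^2\ge\min\Big\{\beta,\frac\kappa{Mt_{\max}^2}\Big\}\delta^2.$$

By (4) and (10), there is a constant $h>0$ such that

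$$k\ge k_0,\quad\|g_k\|>\delta\quad\Longrightarrow\quad f_{k+1}\le C_k-2h. \tag{14}$$

The sequence $\{C_k\}$ decreases to a finite limit $C_*$. Choose $K\ge k_0$ with $C_K\le C_*+h$, and suppose that $\|g_k\|>\delta$ for some $k\ge K$. Then $f_{k+1}\le C_*-h$ by (14).

This bound persists at every later iteration $j$. If $\|g_j\|\le\delta$, the function value decreases, and otherwise (14) applies again. By (11), we then have $C_j-C_{j+1}\ge h/(j+2)$ for all $j\ge k$, which contradicts the convergence of $\{C_j\}$.

Thus $\|g_k\|\le\delta$, and (13) holds, for all $k\ge K$. Summing (13) gives the remaining assertions. □

**Corollary 4.3.** *Let $f$ be real analytic, let $L(x_0)$ be bounded, and let Assumptions A2–A4 hold. Then every infinite run converges to a single stationary point.*

*Proof.* We use [1, Theorem 3.2]: if $f$ is analytic, $f_k-f_{k+1}\ge c\|g_k\|\|x_{k+1}-x_k\|$ for some $c>0$, and $f_{k+1}=f_k$ implies $x_{k+1}=x_k$, then either $\|x_k\|\to\infty$ or $\{x_k\}$ converges. By (9) and (13), a tail of our bounded sequence satisfies these hypotheses with $c=\gamma_1\kappa/(2t_{\max})$. The limit is stationary because $g_k\to0$. □

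### 4.2 Second-order conditions on Krylov subspaces

The output of the Algorithm CG-Steihaug is not continuous in its data. The next lemma isolates a property that survives passage to the limit, whatever the reason for stopping.

**Lemma 4.4.** *Let $z^\nu$ be the outputs for data $(e^\nu,B^\nu,t^\nu)$ as in Lemma 3.2, with arbitrary forcing terms. Suppose that*

$$e^\nu\to e,\qquad B^\nu\to H,\qquad t^\nu\to t>0,\qquad z^\nu\to z.$$

*Let $\mu$ be the least eigenvalue of $H$ whose eigenspace is not orthogonal to $e$, and let $v$ be the projection of $e$ on that eigenspace. Then*

$$v^\top z\ge\frac{\|v\|^2}{M+1/t}.$$

*Proof.* Put $A^\nu=B^\nu+I/t^\nu$, $A=H+I/t$, $a=\mu+1/t$ and $m=\dim\mathcal K(H,e)$. Write $v=q(H)e$ with $\deg q=m-1$. After passing to a subsequence, all calls return at the same inner index $i$.

*Case $i\ge m$.* The vectors $v^\nu=q(B^\nu)e^\nu$ lie in $\mathcal K_i(A^\nu,e^\nu)$ and converge to $v$. Since $e^\nu-A^\nu z^\nu=r_i^\nu-\tau_i^\nu A^\nu d_i^\nu$, Theorem 7.1(a) gives

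$$(v^\nu)^\top(e^\nu-A^\nu z^\nu)=0,\qquad(v^\nu)^\top A^\nu v^\nu\ge0.$$

In the limit, $a\,v^\top z=\|v\|^2$ and $a\ge0$. Hence $0<a\le M+1/t$, and the claim follows.

*Case $i\le m-1$.* On $\mathcal K(H,e)$, the Rayleigh quotient of $A$ has minimum $a$, attained only at multiples of $v$. For $1\le j\le i$ we have $v\notin\mathcal K_j(H,e)$, so all Ritz values of $A$ on this subspace exceed $a$.

The vectors $e,\dots,A^{j-1}e$ are independent. Hence the Ritz values of $A^\nu$ on $\mathcal K_j(A^\nu,e^\nu)$ converge to those of $A$ on $\mathcal K_j(H,e)$, and they exceed $a$ for large $\nu$. They are also positive, by Theorem 7.1(a). Theorem 7.1(c) now shows that the residual polynomials satisfy $R_j^\nu(a)>0$ for $j\le i$ and large $\nu$.

The directions are $d_j^\nu=D_j^\nu(A^\nu)e^\nu$, where $D_0^\nu=1$ and $D_j^\nu$ is $R_j^\nu$ plus a positive multiple of $D_{j-1}^\nu$. Thus $D_j^\nu(a)>0$. With $P^\nu=\sum_{j\le i}\tau_j^\nu D_j^\nu$, we obtain from (7) that

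$$z^\nu=P^\nu(A^\nu)e^\nu,\qquad P^\nu(a)\ge\tau_0^\nu\ge\frac1{M+1/t^\nu}.$$

We have $\deg P^\nu\le m-1$, and $e,\dots,A^{m-1}e$ are independent. Hence the coefficients of $P^\nu$ converge to those of a polynomial $P$ with $z=P(A)e$. Therefore $v^\top z=P(a)\|v\|^2\ge\|v\|^2/(M+1/t)$. □

Fix an accumulation point $x_*$. Let $H=\nabla^2f(x_*)$, and let $\Pi$ be the orthogonal projector onto $\ker H$. Choose $N>0$ with $2t_{\max}(\|H^\dagger\|/N)^{1/2}\le\kappa/4$, and define

$$\Psi(y)=y^\top H^\dagger y+N\|\Pi y\|^2.$$

The next lemma shows that, near $x_*$, the gradients eventually avoid the cone $\{\Psi<0\}$.

**Lemma 4.5.** *Let Assumptions A2–A4 hold and let $g_k\to0$. There is a neighborhood $V$ of $x_*$ such that, for all large $k$ with $x_k\in V$, we have $x_{k+1}=x_k+s_k$,*

$$\Psi(g_{k+1})\le\Psi(g_k)-\frac\kappa2\|g_k\|^2+2t_{\max}\|\Pi g_k\|\|g_k\|, \tag{15}$$

*and $\Psi(g_k)\ge0$.*

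*Proof.* Apply Lemma 4.1 with $X$ the unit ball about $x_*$. It shows that $\alpha_k=1$ for all large $k$ with $x_k\in X$. For these $k$,

$$g_{k+1}=g_k+Hs_k+\zeta_k,\qquad\|\zeta_k\|\le t_{\max}\|g_k\|\max_{x\in[x_k,x_{k+1}]}\|\nabla^2f(x)-H\|. \tag{16}$$

Since $H^\dagger H=I-\Pi$ and $\Pi H=0$,

$$\Psi(g_k+Hs_k)=\Psi(g_k)+2m_k(s_k)+s_k^\top(H-B_k)s_k-2(\Pi g_k)^\top s_k.$$

Here $2m_k(s_k)\le-\kappa\|g_k\|^2$ by (10), and $\|s_k\|\le t_{\max}\|g_k\|\to0$. By Assumption A4, (16) and the continuity of $\nabla^2f$, there is an open ball $U\subset X$ of some radius $2R$ about $x_*$ such that

$$s_k^\top(H-B_k)s_k+\Psi(g_{k+1})-\Psi(g_k+Hs_k)\le\frac\kappa2\|g_k\|^2$$

for all large $k$ with $x_k\in U$. This proves (15) on $U$.

Put $\psi_j=-\Psi(g_j)$ and $N'=\|H^\dagger\|+N$, so that $|\psi_j|\le N'\|g_j\|^2$. If $\psi_j>0$, then $N\|\Pi g_j\|^2\le\|H^\dagger\|\|g_j\|^2$. If in addition $j$ is large and $x_j\in U$, then (15) and the choice of $N$ give

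$$\psi_{j+1}\ge\psi_j+\frac\kappa4\|g_j\|^2\ge\Big(1+\frac\kappa{4N'}\Big)\psi_j. \tag{17}$$

Let $V$ be the ball of radius $R$ about $x_*$. Suppose that $x_k\in V$ and $\psi_k>0$ for a large $k$. By (17), $\psi_j$ grows geometrically while the iterates remain in $U$. Since $g_j\to0$, there is a first $l>k$ with $x_l\notin U$. Using both inequalities of (17),

$$R\le\sum_{j=k}^{l-1}\|s_j\|\le\frac{2t_{\max}}{\sqrt\kappa}\sum_{j=k}^{l-1}\sqrt{\psi_{j+1}}\le c\sqrt{\psi_l}\le c\sqrt{N'}\,\|g_l\|,$$

where $c$ is independent of $k$ and $l$. This is impossible once $k$ is large enough. □

We combine the two lemmas by rescaling the iteration near $x_*$.

**Proposition 4.6.** *Let Assumptions A2–A4 hold and let $g_k\to0$. Let $k_\nu\to\infty$ be such that $x_{k_\nu}\to x_*$, $e_{k_\nu}\to e$ and*

$$B_{k_\nu+j}-H_{k_\nu+j}\to0\quad\text{as }\nu\to\infty,\quad\text{for each fixed }j\ge0.$$

*Then $H^-e=0$, where $H=\nabla^2f(x_*)$.*

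*Proof.* Lemma 4.5, (16) and induction on $j$ show that, for each fixed $j$, we have $x_{k_\nu+j}\to x_*$ and the vectors $g_{k_\nu+j}/\|g_{k_\nu}\|$ are bounded. In particular, $B_{k_\nu+j}\to H$. Pass to a diagonal subsequence along which, for every $j$, the parameters $\bar t_{k_\nu+j}$ converge and

$$\frac{g_{k_\nu+j}}{\|g_{k_\nu}\|}\to y^j,\qquad z_{k_\nu+j}\to z^j.$$

By (16),

$$y^0=-e,\qquad y^{j+1}=y^j+\|y^j\|Hz^j. \tag{18}$$

Hence $\|\Pi y^j\|=\|\Pi e\|\le1$ for all $j$. Dividing the inequalities of Lemma 4.5 by $\|g_{k_\nu}\|^2$ and taking limits, we get

$$0\le\Psi(y^{j+1})\le\Psi(y^j)-\frac\kappa2\|y^j\|^2+2t_{\max}\|y^j\|. \tag{19}$$

Suppose that $H^-e\ne0$. Whenever $H^-y^j\ne0$, let $\mu_j<0$ be the least eigenvalue of $H$ whose eigenspace is not orthogonal to $y^j$, and let $v^j$ be the projection of $y^j$ on it. Since $e_{k_\nu+j}\to-y^j/\|y^j\|$, Lemma 4.4 and (9) give

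$$\|y^j\|\,(v^j)^\top z^j\le-\kappa\|v^j\|^2.$$

By (18),

$$(v^j)^\top y^{j+1}=\|v^j\|^2+\mu_j\|y^j\|\,(v^j)^\top z^j\ge(1+\kappa|\mu_j|)\|v^j\|^2.$$

It follows that $H^-y^{j+1}\ne0$ and $\mu_{j+1}\le\mu_j$. If $\mu_{j+1}=\mu_j$, it also follows that $\|v^{j+1}\|\ge(1+\kappa|\mu_j|)\|v^j\|$.

The matrix $H$ has finitely many eigenvalues, so $\mu_j$ is eventually constant, and therefore $\|y^j\|\to\infty$. The second inequality of (19) then forces $\Psi(y^j)\to-\infty$, contradicting the first. □

We can now state the deterministic second-order theorem.

**Theorem 4.7.** *Let Assumptions A2 and A3 hold, let the run be infinite, and let $B_k-H_k\to0$. Suppose that Assumption A1 holds or, more generally, that $g_k\to0$. Then every accumulation point $(x_*,e)$ of $\{(x_k,e_k)\}$ satisfies*

$$\nabla f(x_*)=0\qquad\text{and}\qquad d^\top\nabla^2f(x_*)d\ge0\quad\text{for all }d\in\mathcal K(\nabla^2f(x_*),e).$$

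*In particular, if $L(x_0)$ is bounded, then*

$$\lim_{k\to\infty}\|g_k\|=0\qquad\text{and}\qquad\lim_{k\to\infty}\frac{\|H_k^-g_k\|}{\|g_k\|}=0.$$

*Proof.* Assumption A4 holds, so Assumption A1 implies $g_k\to0$ by Theorem 4.2. The first assertion follows from Proposition 4.6 and (3). If $L(x_0)$ is bounded, Assumption A1 holds and $\{(x_k,e_k)\}$ is bounded. The continuous function $(x,e)\mapsto\|(\nabla^2f(x))^-e\|$ vanishes at all its accumulation points, which gives the last limit. □

The hypothesis $g_k\to0$ is the conclusion of [21, Theorem 4.3] for $\sup_k\xi_k<1$. So Theorem 4.7 also applies in that setting, with no uniform continuity of the Hessian.

### 4.3 Full second-order conditions

Fix any $\rho>0$. Let $\widehat w_0,\widehat w_1,\dots$ be independent and uniformly distributed in the ball $\{\|w\|<\rho\}$. Given a set $\mathcal P$ of *perturbed iterations*, choose

$$B_k=H_k+w_kw_k^\top,\qquad w_k=\begin{cases}\widehat w_k,&k\in\mathcal P,\\0,&k\notin\mathcal P.\end{cases} \tag{20}$$

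The extra cost is $O(n)$ operations per matrix-vector product at a perturbed iteration.

The set $\mathcal P$, the weights and the forcing terms may be chosen adaptively. We require only that $x_0,\dots,x_k$ and the event $\{k\in\mathcal P\}$ be measurable with respect to $\mathcal F_k=\sigma(\widehat w_0,\dots,\widehat w_{k-1})$.

**Theorem 4.8.** *Let Assumption A3 hold, let $\nabla^2f$ be bounded on $L(x_0)$, and let $B_k$ be given by (20). With probability one, if the run is infinite and $g_k\to0$, then every accumulation point of $\{x_k\}_{k\in\mathcal P}$ is a second-order point. Under Assumption A1, every infinite run satisfies $g_k\to0$.*

*Proof.* The induction of Proposition 3.4 keeps the iterates in $L(x_0)$, so Assumption A2 holds. Assumption A4 is immediate. The last assertion is therefore Theorem 4.2.

We first construct an event of probability one. Take $O$ from a countable base of open subsets of $\mathbb R^n\times\mathbb R^n$, a nonempty $W$ from a countable base of the open ball $\{\|w\|<\rho\}$, and an integer $m\ge1$. Let $S_k\in\mathcal F_k$ be the event that iteration $k$ is executed, $k\in\mathcal P$ and $(x_k,e_k)\in O$. Put

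$$T_k=S_k\cap\{\widehat w_k\in W\}\cap\{\|\widehat w_{k+j}\|\le1/m\text{ for }j=1,\dots,m\}.$$

On $S_k$ we have $\mathbb P(T_k\mid\mathcal F_k)=p$, where $p>0$ depends on $W$ and $m$ but not on $k$.

Lévy's zero-one law [6, §4.6] states that $\mathbb P(F\mid\mathcal F_k)\to\mathbf 1_F$ almost surely, for every $F\in\sigma(\bigcup_k\mathcal F_k)$. Apply it to $F=\bigcup_{j\ge l}T_j$, for each $l$. If $S_k$ occurs infinitely often, these conditional probabilities are at least $p$ infinitely often, so their limit is one. Thus, almost surely, $T_k$ occurs infinitely often whenever $S_k$ does. We fix an outcome for which this holds for all the countably many triples $(O,W,m)$, and whose run is infinite with $g_k\to0$.

Let $x_*$ be an accumulation point of $\{x_k\}_{k\in\mathcal P}$; it is stationary. Choose $e$ so that $(x_*,e)$ is an accumulation point of $\{(x_k,e_k)\}_{k\in\mathcal P}$. By the choice of the outcome, for every $w$ with $\|w\|<\rho$ there are indices $k_\nu\to\infty$ in $\mathcal P$ such that

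$$(x_{k_\nu},e_{k_\nu})\to(x_*,e),\qquad w_{k_\nu}\to w,\qquad w_{k_\nu+j}\to0\quad\text{for each }j\ge1. \tag{21}$$

Put $H=\nabla^2f(x_*)$. Taking $w=0$ and applying Proposition 4.6, we find $H^-e=0$.

Suppose that $H$ has a unit eigenvector $v$ with a negative eigenvalue. Then $v^\top e=0$. Use (21) again, now with

$$w=\frac\rho2(v+e),$$

and pass to a subsequence with $z_{k_\nu}\to z$ and $\bar t_{k_\nu}\to t$. By Lemma 4.5 and (16),

$$x_{k_\nu+1}\to x_*,\qquad\frac{g_{k_\nu+1}}{\|g_{k_\nu}\|}\to Hz-e.$$

We have $H^-(Hz-e)=0$. This is trivial if $Hz=e$, and otherwise it is Proposition 4.6 applied to the indices $k_\nu+1$. Since $H^-e=0$ and $H^-H=(H^-)^2$, we conclude that $H^-z=0$. Hence, using (9),

$$v^\top z=0,\qquad z^\top Hz\ge0,\qquad w^\top z=\frac\rho2e^\top z\ge\frac{\rho\kappa}2>0.$$

It follows that $z^\top(H+ww^\top)z>0$, so the second alternative of (8) fails at $k_\nu$ for large $\nu$. The first alternative and $\eta_k\to0$ then give

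$$\Big(H+ww^\top+\frac1tI\Big)z=e.$$

Taking the inner product with $v$ yields $\frac\rho2\,w^\top z=0$, a contradiction. □

To cover all accumulation points with few perturbations, one can use the following rule. Put $0\in\mathcal P$. After $k'\in\mathcal P$, let the next member of $\mathcal P$ be the first $k>k'$ such that

$$(k-k')\sum_{j=k'}^{k-1}\|x_{j+1}-x_j\|\ge1. \tag{22}$$

**Corollary 4.9.** *Let $L(x_0)$ be bounded, let Assumption A3 hold, and let $B_k$ be given by (20). With probability one, either the algorithm stops at a stationary point, or $\sum_k\|g_k\|^2<\infty$ and the following statements hold.*

*i) If $\mathcal P=\mathbb N$, or if $\mathcal P$ is generated by (22), then every accumulation point of $\{x_k\}$ is a second-order point. Under (22), the gaps between consecutive members of $\mathcal P$ tend to infinity.*

*ii) If $f$ is real analytic and $\mathcal P$ is infinite, then $\{x_k\}$ converges to a second-order point.*

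*Proof.* Assumptions A1, A2 and A4 hold, so Theorems 4.2 and 4.8 apply. They settle the case $\mathcal P=\mathbb N$ and, with Corollary 4.3, part (ii).

Under (22), the set $\mathcal P$ is infinite because every step is nonzero. Consecutive members $k'<k$ satisfy

$$(k-k')^2\sup_{j\ge k'}\|x_{j+1}-x_j\|\ge1.$$

The steps tend to zero by (9) and (13), so the gaps tend to infinity. When $k-k'\ge2$, the minimality of $k$ gives $\|x_l-x_{k'}\|<1/(k-k'-1)$ for $k'\le l<k$. Hence $\{x_k\}$ and $\{x_k\}_{k\in\mathcal P}$ have the same accumulation points. □

## 5 Examples

Two examples in the plane, with $x=(a,b)$, show the role of the hypotheses. Assumption A3 is in force.

### 5.1 The hard case

Let $f(a,b)=a^2/2-b^2/2+b^4/4$ and $x_0=(1,0)$. Use (20), and suppose that the forcing terms at the perturbed iterations are at least $\rho^2/2$.

At a point $(a_k,0)$ with $a_k>0$, the first conjugate gradient step has length

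$$\tau_0=\frac1{1+1/t_k+w_{k,1}^2}<\min\{1,t_k\}.$$

Its residual has norm $\tau_0|w_{k,1}w_{k,2}|\le\rho^2/2$, and is zero if $k\notin\mathcal P$. So the inner iteration stops with $s_k=-\tau_0g_k$. This direction passes the angle test, and the unit step is accepted because $f(x_k+s_k)-f_k\le m_k(s_k)<0$. Thus $x_{k+1}=((1-\tau_0)a_k,0)$, and the run is infinite and converges to the strict saddle at the origin.

With $\mathcal P=\emptyset$, this shows that the Krylov subspace in Theorem 4.7 cannot be replaced by $\mathbb R^n$. It also shows that finitely many perturbations need not suffice, and that $\eta_k\to0$ cannot be dropped from Theorem 4.8.

### 5.2 Bounded but inconsistent matrices

Let $f\in C^2$ be coercive and equal to $(a^2-b^2)/2$ near the origin. Choose $c\in(0,1)$ with $(1-c^2)/(1+c^2)\ge\theta$, and put $u=(1,c)$ and $\bar u=(1,-c)$. Since $u^\top\bar u>0$, there is a symmetric positive definite $P$ with $Pu=\bar u$. Take $B_k=\Lambda P-I/t_k$, with $\Lambda>1$ so large that $B_k\succeq I$ for all $t_k\ge t_{\min}$. Start from a small positive multiple of $u$.

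Along this ray the gradient is parallel to $\bar u$, which is not an eigenvector of $P$. The first normalized residual therefore has a positive norm that does not depend on $k$. If the forcing terms are below it, the inner iteration returns the exact interior solution $s_k=-x_k/\Lambda$. This step passes both tests, so $x_k=(1-1/\Lambda)^kx_0\to0$.

Assumptions A1–A4 hold, but the limiting Krylov subspace is $\mathbb R^2$, on which the Hessian is indefinite. Hence the hypothesis $B_k-H_k\to0$ of Theorem 4.7 cannot be replaced by Assumptions A2 and A4.

## 6 Final remarks

For asymptotically exact Hessians and a bounded level set, and under Assumption A3, we have removed the restriction on the weights from the convergence theorem of [21] and added a second-order conclusion. Small and increasingly rare random rank-one terms in the model matrix extend that conclusion, almost surely, from a Krylov subspace to the whole space.

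The analysis is in exact arithmetic and says nothing about the curvature at a stationary point that is hit exactly. Because it relies on compactness, it does not bound the time spent near a saddle. We also do not know whether a random starting point alone, with exact Hessians, is enough to avoid strict saddles.

## 7 Appendix

We state the method of [22] in normalized form. For a gradient $g$, a matrix $A$ and the radius $t\|g\|$, it is run with $e=-g/\|g\|$, and the step is $s=\|g\|z$.

**Algorithm CG-Steihaug**

The data are a unit vector $e$, a symmetric matrix $A$, a radius $t>0$ and tolerances $\epsilon,\eta\ge0$.

*Step 1.* Set $u_0=0$, $r_0=d_0=e$ and $i=0$.

*Step 2.* If $d_i^\top Ad_i\le\epsilon\|d_i\|^2$, return $z=u_i+\tau_id_i$, where $\tau_i>0$ is such that $\|z\|=t$.

*Step 3.* Let $\tau=\|r_i\|^2/d_i^\top Ad_i$. If $\|u_i+\tau d_i\|\ge t$, return $z=u_i+\tau_id_i$, where $\tau_i\in(0,\tau]$ is such that $\|z\|=t$. Otherwise set $\tau_i=\tau$ and $u_{i+1}=u_i+\tau_id_i$.

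*Step 4.* Set $r_{i+1}=r_i-\tau_iAd_i$. If $\|r_{i+1}\|\le\eta$, return $z=u_{i+1}$.

*Step 5.* Set $d_{i+1}=r_{i+1}+(\|r_{i+1}\|^2/\|r_i\|^2)d_i$, increase $i$ and go to Step 2.

The *Ritz values* of $A$ on a subspace are the eigenvalues of $Z^\top AZ$, where the columns of $Z$ form an orthonormal basis of the subspace.

**Theorem 7.1.** *The algorithm returns at an index $i\le n-1$. For $0\le j\le i$, with $\mathcal K_j=\mathcal K_j(A,e)$, the following hold.*

*(a) The vectors $d_0,\dots,d_{j-1}$ form a basis of $\mathcal K_j$, and $A$ is positive definite on $\mathcal K_j$. Moreover $u_j\in\mathcal K_j$, and both $r_j=e-Au_j$ and $Ad_j$ are orthogonal to $\mathcal K_j$.*

*(b) $e^\top d_j=\|r_j\|^2>0$ and $u_j^\top d_j\ge0$.*

*(c) $r_j=R_j(A)e$, where $R_j(a)=\prod_{l=1}^j(1-a/\vartheta_l)$ and $\vartheta_1,\dots,\vartheta_j$ are the Ritz values of $A$ on $\mathcal K_j$.*

*Proof.* These are the classical conjugate gradient identities, which require only $d_l^\top Ad_l>0$ for $l<j$. For (a) and (b), see [4, Theorem A.1] and the proof of [22, Theorem 2.1]. For (c), see [11, Chapter 3]. □
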